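# Convex State Estimation with a Constant Fraction of Randomly Located Bad Data: Minimax Accuracy on Planar Power Networks with Short Loops

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies AC state estimation from voltage magnitudes and active line flows, for states that keep a margin from the line stability limits. A fraction $\varepsilon$ of the meters fail at random locations and report arbitrary values, and $\varepsilon$ need not shrink as the network grows. When the working meters are exact and the voltmeters are reliable, we show that one linear program tolerates a positive failure rate on every family of networks on which any estimator does. The main result adds sub-Gaussian noise of level $\sigma$. It concerns planar networks with bounded degrees and bounded face lengths, with $\varepsilon$ below an explicit size-independent threshold. A convex quadratic program cleans the data so that, apart from a gross-error event, the angle between any two buses is estimated to order

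$$\sigma\min_{\mathbf f}\Big(\|\mathbf f\|_2+\varepsilon\sqrt{\ln(1/\varepsilon)}\,\|\mathbf f\|_1\Big),$$

provided that $\sigma\le\varepsilon\sqrt{\ln(1/\varepsilon)}$. Here $\mathbf f$ ranges over the unit flows between the two buses. This rate is minimax optimal for every such network and every pair of buses. With reliable voltmeters, the gross-error probability is also optimal, up to constant factors and a constant rescaling of $\varepsilon$.

*Index Terms*—Power system state estimation, bad data, convex optimization, minimax estimation, percolation.

## I. INTRODUCTION

A control center receives thousands of readings in each scan, and some percentage of them are wrong. The number of gross errors therefore grows with the grid, while the redundancy at each bus stays fixed. In a large grid, bad readings will outvote good ones somewhere. An operator needs to know whether the damage stays local, and how accurately the rest of the state can still be determined.

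### A. Bad Data in State Estimation

Least absolute value fitting is a classical defense against bad data [2]. Zhang, Madani and Lavaei [1] combined it with conic relaxations. They proved exact recovery from noiseless voltage magnitudes and active flows on a spanning tree. Their simulations perform well with 10% to 20% bad data, but their theory does not explain this. Their error bound scales as the square root of the total absolute error divided by $N\lambda$, where $N$ is the number of buses and $\lambda$ is the spectral gap of a dual certificate. It treats outliers like noise and weakens as the gap closes.

Exact rejection of outliers in nonlinear models has been proved under algebraic conditions on the corrupted set [3]–[5]. The closest work [6] confines errors to an attacked zone under conditions on the boundary of that zone. The recent guarantees of [7] depend on the largest measurement error divided by an observability margin. To our knowledge, no earlier result determines the best attainable accuracy on a sparse network with both noise and a fixed fraction of bad data.

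### B. Estimation and Decoding on Graphs

Without outliers, the optimal variance for estimating a potential from noisy differences is an effective resistance [8]. For discrete labels on lattices, a constant error rate can be tolerated. The standard proof counts the cuts in which half of the edges are wrong [9], [10], and we use that argument. The converse that we need, from percolation to cut counting, is due to Easo, Severo and Tassion [11]. Synchronization on lattices under stochastic noise is studied in [12].

Correcting loop mismatches by a minimum-cost flow in the planar dual comes from phase unwrapping [13]. Our lower bounds draw on the modulus of continuity of [14] and on two-point arguments for contamination models [15].

### C. Contributions

1. **Noiseless data on arbitrary networks (Theorem 1).** Let $q$ be the rate of *lost* flow readings that a network can withstand. With reliable voltmeters, the angle-recovery linear program of [1] withstands *falsified* readings at a rate of order $q^2$. No estimator withstands a rate above $q$, and the square cannot be improved in general.

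2. **Noisy data on planar networks with short loops (Theorem 2).** This is the main result. We introduce a quadratic program that acts only on loops with a significant mismatch. After it is solved, outliers of any size have two effects. They shift some islands rigidly, and they add an error of mean size $O(\sigma\varepsilon\sqrt{\ln(1/\varepsilon)})$ per line. Failed voltmeters and wrong line admittances are allowed.

3. **Matching lower bounds (Theorem 3).** These hold for each network and each pair of buses. The bound on accuracy survives the addition of all reactive flow and injection meters.

### D. Notations

Boldface letters denote vectors and matrices. The vector $\mathbf 1_S$ is the indicator of a set $S$, and $\mathbf e_k=\mathbf 1_{\{k\}}$. The letters $C$ and $c$ denote positive constants that may change between formulas. They depend only on the parameters $\Gamma,\gamma,\Delta,\ell$ defined below, and never on the size of the network. All proofs of lemmas and theorems are in the Appendix.

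## II. PRELIMINARIES

### A. System Modeling

The network is a connected graph $\mathcal G=(\mathcal N,\mathcal L)$ with maximum degree $\Delta$. Each line $e=(s,t)$ has an orientation and an admittance $y_e$. The voltage at bus $k$ is $v_k=|v_k|e^{\mathrm j\theta_k}$, with $\theta_{\rm ref}=0$. The incidence matrix is given by $(\mathbf A\boldsymbol\theta)_e=\theta_s-\theta_t$.

Every bus has a voltmeter and every line has a flow meter. Working meters report

$$z_k=|v_k|^2+\eta_k,\qquad z_e=|v_s|^2\,\mathrm{Re}\,y_e-|v_s||v_t||y_e|\cos(\theta_s-\theta_t-\angle y_e)+\eta_e .$$

**Assumption 1.** There are constants $\Gamma\ge1$ and $\gamma>0$ such that all $|v_k|$ and $|y_e|$ lie in $[1/\Gamma,\Gamma]$, and every line satisfies

$$|\theta_s-\theta_t|\le\gamma,\qquad \gamma+1/\Gamma\le-\angle y_e\le\pi-\gamma-1/\Gamma .$$

This gives the angle condition of [1] a uniform margin. The angles are real numbers, so their differences sum to zero around every loop.

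### B. Noise and Bad Data

**Assumption 2.** The noises $\eta_j$ are independent, have mean zero, and satisfy $\mathbb E\exp(\eta_j^2/\sigma^2)\le2$. We write $\sigma=0$ when there is no noise. The set $\mathcal F$ of failed meters is independent of the noise, and

$$\mathbb P(\mathcal T\subseteq\mathcal F)\le\varepsilon^{|\mathcal T|}\quad\text{for every set }\mathcal T\text{ of meters}.$$

Failed meters report arbitrary values, which may depend on the state, the noise and $\mathcal F$.

Assumptions 1 and 2 are in force throughout. Independent failures with probability $\varepsilon$ are a special case. A wrong stored admittance counts as a failure of the flow meter on that line.

The voltmeters are called *reliable* if they never fail. A line is *corrupted* if its flow meter or one of its two voltmeters has failed. Put

$$\bar\varepsilon=\begin{cases}\varepsilon,&\text{if the voltmeters are reliable},\\ \varepsilon+2\varepsilon^{1/\Delta},&\text{otherwise}.\end{cases}$$

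Then every set $\mathcal S$ of lines satisfies

$$\mathbb P(\text{all lines of }\mathcal S\text{ are corrupted})\le\bar\varepsilon^{|\mathcal S|}.\tag{1}$$

To see this, take a union bound over the ways of assigning a failed meter to each line of $\mathcal S$, and note that a voltmeter serves at most $\Delta$ lines.

### C. Line Angles, Bonds and Flows

As in [1], each line yields its own estimate of its angle difference:

$$\phi_e=\angle y_e+\arccos\frac{z_s\,\mathrm{Re}\,y_e-z_e}{|y_e|\sqrt{z_sz_t}} .$$

Set $\phi_e=0$ if this is undefined. On an uncorrupted line, $\phi_e$ is bounded, and it is smooth in a neighborhood of fixed radius around the noiseless readings. Hence, with $\eta_e^{\max}=\max(|\eta_s|,|\eta_t|,|\eta_e|)$,

$$|\phi_e-(\mathbf A\boldsymbol\theta)_e|\le C_1\eta_e^{\max},\qquad |\phi_e-(\mathbf A\boldsymbol\theta)_e-\zeta_e|\le C_1(\eta_e^{\max})^2.\tag{2}$$

Here $C_1=C_1(\Gamma)$, and the first-order term $\zeta_e$ is a linear combination of $\eta_s,\eta_t,\eta_e$ with bounded deterministic coefficients. The same expression defines $\zeta_e$ on corrupted lines.

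A *bond* is the set of lines between $S$ and $\mathcal N\setminus S$, where both sides are nonempty and connected. Let $\mathfrak B_{ab}$ be the family of bonds that separate buses $a$ and $b$. A *unit flow* from $a$ to $b$ is a vector with $\mathbf A^\top\mathbf f=\mathbf e_a-\mathbf e_b$.

**Definition 1.** For $a\ne b$, let

$$Z_{ab}(\xi)=\sum_{\mathcal C\in\mathfrak B_{ab}}\xi^{\lceil|\mathcal C|/2\rceil},\qquad \omega_{ab}(\xi)=\min_{\mathbf A^\top\mathbf f=\mathbf e_a-\mathbf e_b}\ \|\mathbf f\|_2+\xi\|\mathbf f\|_1 .$$

The function $Z_{ab}$ will govern the probability of a gross error, and $\omega_{ab}$ will govern the accuracy otherwise.

## III. EXACT RECOVERY ON ARBITRARY NETWORKS

In this section $\sigma=0$. Consider the angle-recovery program of [1], with real angles:

$$\underset{\boldsymbol\vartheta\in\mathbb R^{N},\ \vartheta_{\rm ref}=0}{\text{minimize}}\quad\|\boldsymbol\phi-\mathbf A\boldsymbol\vartheta\|_1 .\tag{3}$$

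The usual cut condition for $\ell_1$ fitting has the following local form.

**Lemma 1.** *If a minimizer of (3) has $\vartheta_k\ne\theta_k$, then at least half of the lines of some bond in $\mathfrak B_{k,\rm ref}$ are corrupted.*

**Definition 2.** Delete each line independently with probability $q$. The *outage tolerance* $q(\mathcal G)$ is the largest $q\le1/2$ for which each bus remains connected to the reference bus with probability at least $1/2$.

The next lemma is a finite-network form of the theorem of [11].

**Lemma 2.** *For every bus $k\neq\rm ref$,*
$$\sum_{\mathcal C\in\mathfrak B_{k,\rm ref}}\big(2^{-14}q(\mathcal G)\big)^{|\mathcal C|}\le1.$$

**Theorem 1.** *Let $\sigma=0$ and $q=q(\mathcal G)$.*

*(i) Suppose that $\bar\varepsilon\le2^{-30}q^2$. Let $\lambda_k$ be the size of a smallest bond in $\mathfrak B_{k,\rm ref}$. Then every minimizer of (3) has $\vartheta_k=\theta_k$, except with probability at most $(2^{15}\sqrt{\bar\varepsilon}/q)^{\lambda_k}$.*

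*(ii) Suppose that the flow meters fail independently with probability $\varepsilon$, where $q<\varepsilon\le1/2$. For every estimator there are a bus, a state and bad values for which the angle of that bus is recovered with probability less than $1/2$.*

The two parts together give a characterization.

**Corollary 1.** *Consider any family of networks with $\sigma=0$, reliable voltmeters and independently failing flow meters. The following are equivalent.*

*(a) For some $\varepsilon\in(0,1/2]$, some estimator recovers each angle with probability at least $1/2$, for all networks in the family, all states and all bad values.*

*(b) The outage tolerances are bounded away from zero.*

*(c) The probability that (3) misses a given angle tends to zero with $\varepsilon$, uniformly over networks, buses, states and bad values.*

**Remark 1.** The square in Theorem 1(i) is necessary. Join $m$ triangles in a chain at single buses, with the reference bus at one end. The chain stays connected unless some triangle loses two lines, so $q\ge(6m)^{-1/2}$. Its ends are separated by $m$ disjoint bonds of size two. By Lemma 4 in Appendix F, every estimator errs with probability above $0.3$ at the rate $\varepsilon=1/m\le6q^2$.

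## IV. CONVEXIFICATION OF THE NOISY PROBLEM

With noise, every line disagrees slightly with the true state, so Lemma 1 gives no information. An adversary can also choose errors at every scale between the noise level and the gross level. The program below is designed to handle both difficulties.

### A. A Quadratic Program on the Loops

**Assumption 3.** The graph $\mathcal G$ is drawn in the plane without crossings. Each bounded face is bordered by at most $\ell$ lines other than bridges, where $\ell\ge3$.

The outer face, denoted by $o$, is unrestricted. For a face $x$, let $(\mathbf D\boldsymbol\phi)_x$ be the oriented sum of $\boldsymbol\phi$ around $x$. Thus $\mathbf D\mathbf A=\mathbf 0$. For $\sigma,\varepsilon>0$, set

$$\kappa=\varepsilon\sqrt{\ln(1/\varepsilon)},\qquad \tau=C_1\sigma\sqrt{(2\Delta+1)\ln(1/\varepsilon)},\qquad\Lambda=250\,\ell^3 .$$

The estimator has three steps.

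**S1)** Form the set $\mathcal A$ of *alarms*: the bounded faces with $|(\mathbf D\boldsymbol\phi)_x|>\ell\tau$.

**S2)** Find a minimizer $\hat{\mathbf u}$ of

$$\begin{aligned}\underset{\mathbf u\in\mathbb R^{\mathcal L}}{\text{minimize}}\quad&\|\mathbf u\|_1+\frac1{2\Lambda\tau}\sum_{x\in\mathcal A}\big(\mathbf D(\boldsymbol\phi-\mathbf u)\big)_x^2\\ \text{subject to}\quad&(\mathbf D\mathbf u)_x=0\quad\text{for every bounded face }x\notin\mathcal A .\end{aligned}\tag{4}$$

**S3)** Estimate $\theta_{ab}=\theta_a-\theta_b$ by $\hat\theta_{ab}=\mathbf f^\top(\boldsymbol\phi-\hat{\mathbf u})$, where $\mathbf f$ attains $\omega_{ab}(\kappa+\sigma)$.

Program (4) is feasible and coercive, and it is solved once for all pairs. The flows in S3 solve second-order cone programs that do not involve the readings.

The constraints in (4) keep the correction from fitting the noise on quiet loops. The quadratic term lets a small mismatch stay in place, so that it is not carried across the network.

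### B. Error Bound

The central step is to describe what remains after cleaning. Let $\beta=0.24/(\ell-1)^2$.

**Lemma 3.** *Let Assumption 3 hold. Let $\mathcal B$ be a random set of lines with*

$$\mathbb P(\mathcal S\subseteq\mathcal B)\le C\varepsilon\beta^{|\mathcal S|}\quad\text{for every nonempty }\mathcal S\subseteq\mathcal L.\tag{5}$$

*Suppose that $\boldsymbol\phi=\mathbf A\boldsymbol\theta+\mathbf n+\mathbf u^0$, where $\|\mathbf n\|_\infty\le\tau$ and $\mathbf u^0$ is supported on $\mathcal B$. Then every minimizer of (4) satisfies*

$$\boldsymbol\phi-\hat{\mathbf u}=\mathbf A\boldsymbol\theta+\mathbf n+\mathbf A\mathbf g+\mathbf w,\tag{6}$$

*where:*

- *$\mathbf g$ is a linear combination of vectors $\mathbf 1_S$, each $S$ being a side of a bond with at least half of its lines in $\mathcal B$;*
- *$|w_e|\le\tau W_e$, where $W_e$ depends only on $\mathcal B$ and $\mathbb EW_e\le C\varepsilon$.*

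The bound on $\mathbf w$ does not involve the size of $\mathbf u^0$. The term $\mathbf A\mathbf g$ may be large, but a unit flow does not see it unless one of the bonds separates the two ends of the flow.

**Theorem 2.** *Let Assumption 3 hold, and suppose that*

$$\bar\varepsilon\le\frac1{5(\ell-1)^2}.$$

*For every pair of buses $a\ne b$ there is an event $\mathcal E_{ab}$, which does not depend on the bad values, such that*

$$\mathbb P(\mathcal E_{ab})\le Z_{ab}(5\bar\varepsilon),\qquad \mathbb E\big[\,|\hat\theta_{ab}-\theta_{ab}|\,;\ \mathcal E_{ab}^{\,c}\,\big]\le C\sigma\,\omega_{ab}(\kappa+\sigma).$$

To estimate the phasor $v_k$, use the angle $\hat\theta_{k,\rm ref}$. For its magnitude, clip $z_k$ to $[\Gamma^{-2},\Gamma^2]$ and take the square root.

**Corollary 2.** *Under the conditions of Theorem 2, every bus $k\ne\rm ref$ satisfies*

$$\mathbb E|\hat v_k-v_k|\le C\big(\sigma\,\omega_{k,\rm ref}(\kappa+\sigma)+Z_{k,\rm ref}(5\bar\varepsilon)+\varepsilon\big).$$

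*Proof.* The expected magnitude error is at most $C(\sigma+\varepsilon)$, and $\omega_{k,\rm ref}\ge\Delta^{-1/2}$. The angle error contributes at most $\Gamma\min(2,|\hat\theta_{k,\rm ref}-\theta_k|)$. ∎

### C. Optimality

**Theorem 3.** *Let the voltmeters be reliable, and let the flow meters fail independently with probability $\varepsilon\le1/4$. Fix buses $a\ne b$ and any estimator $\tilde\theta$ of $\theta_{ab}$.*

*(i) On any network, and for $0<\sigma\le1$, there are a state, noise laws and bad values for which*

$$\mathbb P\big(|\tilde\theta-\theta_{ab}|\ge c\,\sigma\,\omega_{ab}(\kappa)\big)\ge\tfrac13 .$$

*This remains true if all active and reactive flows and injections are also metered, with the same noise bound and failure probability.*

*(ii) Under Assumption 3, and for any noise laws, there are a state and bad values for which*

$$\mathbb P\big(|\tilde\theta-\theta_{ab}|\ge\gamma/2\big)\ge\tfrac12\Big(1-e^{-Z_{ab}(\varepsilon/(64\ell^2))}\Big).$$

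If $\sigma\le\kappa$, then $\omega_{ab}(\kappa+\sigma)\le2\omega_{ab}(\kappa)$, so part (i) matches the accuracy in Theorem 2. For reliable voltmeters, part (ii) matches the gross-error probability after a constant rescaling of $\varepsilon$.

**Remark 2.** Let $R$ be the effective resistance between $a$ and $b$ with unit resistors, and let $d$ be their graph distance. Then

$$\max(\sqrt R,\ \kappa d)\le\omega_{ab}(\kappa)\le\sqrt d+\kappa d,\qquad\omega_{ab}(0)=\sqrt R .$$

The rate therefore interpolates between the outlier-free law $\sigma\sqrt R$ of [8] and the drift $\sigma\kappa d$. Meshing averages the noise, but it cannot remove the drift.

**Remark 3.** Local crossings and unmetered lines can be accommodated. Suppose that the estimator is run on a connected spanning subgraph $\mathcal G'$ that satisfies Assumption 3. Suppose also that the ends of each omitted line are joined in $\mathcal G'$ by at most $\ell$ lines. Since degrees are bounded, rerouting a flow along these paths increases its $\ell_1$ and $\ell_2$ norms by at most a constant factor. Theorem 2 then holds with $\omega_{ab}$ computed in the full network and $Z_{ab}$ computed in $\mathcal G'$.

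### D. Square Grid Example

Take an $n\times n$ grid with reliable voltmeters and $\varepsilon\le0.02$. Theorem 2 applies with $\ell=4$.

A bond of size $p$ in $\mathfrak B_{ab}$ has a line within distance $2p$ of $a$ or $b$. This is clear if $p\ge n$. If $p<n$, all uncut rows and columns lie on one side, so the other side spans at most $p$ rows and $p$ columns.

By the count (10) in Appendix F, there are at most $Cp^33^p$ such bonds. Since $3\sqrt{0.1}<1$, it follows that $Z_{ab}(5\varepsilon)\le C\varepsilon$ for all pairs and all $n$. The probability of a gross error is thus bounded independently of the distance between the buses, although every long fixed route is almost certain to contain a bad reading.

## V. CONCLUSIONS

With exact working meters and reliable voltmeters, a positive rate of bad data can be tolerated exactly when a positive rate of lost data can, and a linear program suffices. On planar networks with bounded degrees and short loops, one quadratic program also handles noise. For $\sigma\le\kappa$ it attains the minimax accuracy between every pair of buses.

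The constants have not been optimized, and no numerical tests are reported. The optimal accuracy for general nonplanar networks, and in the range $\sigma\gg\kappa$, is not determined here.

## APPENDIX

### A. Proof of Lemma 1

Let $\boldsymbol\delta=\boldsymbol\vartheta-\boldsymbol\theta$. By symmetry, assume that $\delta_k>0$. Let $U$ be the component of $\{i:\delta_i\ge\delta_k\}$ that contains $k$. Let $V$ be the component of $\mathcal N\setminus U$ that contains the reference bus.

Every other component of $\mathcal N\setminus U$ is attached to $U$, so $\mathcal N\setminus V$ is connected. The lines leaving $V$ therefore form a bond in $\mathfrak B_{k,\rm ref}$. Each of them ends in $U$, where $\delta$ is strictly larger than at its end in $V$.

Lower $\boldsymbol\vartheta$ on $\mathcal N\setminus V$ by a small $h>0$. The cost of each uncorrupted line of the bond falls by $h$, and that of each corrupted line rises by at most $h$. Optimality forces at least half of the lines to be corrupted. ∎

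### B. Proof of Lemma 2

We follow the argument of [11]. Delete lines independently with probability $q=q(\mathcal G)$. We use Harris's inequality [16]: increasing events of independent variables are positively correlated.

Fix a bond $\mathcal C$ with side $S\ni k$, and let $T$ be the set of its endpoints in $S$. Write $\leftrightarrow$ for connection by surviving lines inside $S$. Every route from $S$ to the reference bus passes through $T$, so $\mathbb P(i\leftrightarrow T)\ge1/2$ for all $i\in S$.

Start with $X=\{k\}$. Suppose that some bus of $S$ is connected to $X$ with probability less than $1/4$. Since $S$ is connected, there are neighbors $i,i'\in S$ with

$$\mathbb P(i\leftrightarrow X)<1/4\le\mathbb P(i'\leftrightarrow X).$$

By Harris's inequality, $\mathbb P(i\leftrightarrow X)\ge(1-q)/4\ge1/8$. Add $i$ to $X$ and repeat.

Each addition raises the expected number of surviving components that meet both $X$ and $T$ by at least $1/2-1/4$. That number never exceeds $|T|$, so there are at most $4|T|$ additions. At the end, every bus of $T$ is connected to $X$ with probability at least $1/4$. Harris's inequality now gives

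$$\mathbb P(i\leftrightarrow k\text{ for all }i\in T)\ge8^{-4|T|}\,4^{-|T|}\ge2^{-14|\mathcal C|}.$$

Let $\mathcal H_{\mathcal C}$ be the event that these connections hold and that all lines of $\mathcal C$ are deleted. Its probability is at least $(2^{-14}q)^{|\mathcal C|}$.

On $\mathcal H_{\mathcal C}$, the surviving component $U$ of $k$ satisfies $T\subseteq U\subseteq S$. Hence $\mathcal N\setminus S$ is the component of the reference bus in the graph $\mathcal G-U$. The outcome thus determines $\mathcal C$, so the events $\mathcal H_{\mathcal C}$ are disjoint. ∎

### C. Proof of Theorem 1

(i) By Lemma 1 and (1), the failure probability is at most $\sum_{\mathcal C}(2\sqrt{\bar\varepsilon})^{|\mathcal C|}$. Write

$$2\sqrt{\bar\varepsilon}=(2^{15}\sqrt{\bar\varepsilon}/q)\,(2^{-14}q).$$

The first factor is at most one and $|\mathcal C|\ge\lambda_k$, so Lemma 2 gives the claim.

(ii) Since $\varepsilon>q$, the failed lines cut some bus $k$ off from the reference bus with probability greater than $1/2$. Take unit magnitudes and independent angles, uniform on $[0,\gamma]$, at the non-reference buses. Let failed meters read zero.

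Reveal the failed set and all angle differences within each surviving component. This information determines the readings. If $k$ is cut off, the conditional law of $\theta_k$ is almost surely uniform on an interval of positive length. Exact recovery then has conditional probability zero. The success probability averaged over states is below $1/2$, so it is below $1/2$ for some state. ∎

### D. Proof of Lemma 3

Regard a vector $\mathbf u\in\mathbb R^{\mathcal L}$ as a flow in the planar dual. Line $e$ carries $u_e$ from its left face to its right face, so $(\mathbf D\mathbf u)_x$ is the net outflow from $x$. By planar duality, the signed indicator of a simple directed dual cycle equals $\pm\mathbf A\mathbf 1_S$, where $S$ is a side of a bond. Bridges correspond to cycles of length one.

**Step 1: Clusters.** Two bounded faces belong to the same *cluster* if they are joined by a dual path that uses only lines of $\mathcal B$ and avoids $o$. Let $\nu(x)$ be the number of faces in the cluster of $x$.

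In a graph of maximum degree $\ell$, the number of subtrees with $j$ edges that contain a given vertex is at most

$$\frac1{j+1}\binom{\ell(j+1)}{j}\le(\mathrm e\ell)^j.$$

Since $\mathrm e\ell\beta<1/2$ for $\ell\ge3$, condition (5) gives

$$\mathbb P(\nu(x)>j)\le C\varepsilon2^{-j},\qquad j\ge1.\tag{7}$$

**Step 2: A feasible point near $\mathbf u^0$.** At a bounded face $x\notin\mathcal A$,

$$|(\mathbf D\mathbf u^0)_x|\le|(\mathbf D\boldsymbol\phi)_x|+|(\mathbf D\mathbf n)_x|\le2\ell\tau .$$

In each cluster, choose a spanning tree made of lines of $\mathcal B$, and choose a root as follows.

- If the cluster contains an alarm, the root is one of its alarms.
- Otherwise, if a line of $\mathcal B$ joins the cluster to $o$, add that line to the tree and take $o$ as the root.
- Otherwise, take any face of the cluster. In this case $\mathbf D\mathbf u^0$ sums to zero over the cluster.

From each non-alarm face $x$ of the cluster, send the amount $(\mathbf D\mathbf u^0)_x$ to the root along the tree. Call the sum of these flows over all clusters $\mathbf w^0$. Then $\mathbf u^1=\mathbf u^0-\mathbf w^0$ is supported on $\mathcal B$ and is feasible for (4).

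If $e$ borders a bounded face $x$, then

$$|w_e^0|\le2\ell\tau\,\nu(x)\,\mathbb 1\{e\in\mathcal B\}.$$

By (5) and (7), the right side has expectation at most $C\varepsilon\tau$. On all other lines $w^0_e=0$. At an alarm $x$, the residual

$$r_x=\big(\mathbf D(\boldsymbol\phi-\mathbf u^1)\big)_x=(\mathbf D\mathbf n)_x+(\mathbf D\mathbf w^0)_x$$

satisfies $|r_x|\le\ell\tau+2\ell\tau(\nu(x)-1)\le2\ell\tau\nu(x)$.

**Step 3: The dual certificate.** The constraints of (4) are linear. The optimality conditions therefore give a vector $\boldsymbol\mu$, indexed by the faces, with

$$\mu_o=0,\qquad \Lambda\tau\mu_x=\big(\mathbf D(\boldsymbol\phi-\hat{\mathbf u})\big)_x\ \ (x\in\mathcal A),\qquad \mathbf D^\top\boldsymbol\mu\in\partial\|\hat{\mathbf u}\|_1 .$$

Thus $\boldsymbol\mu$ changes by at most one across any line. It falls by exactly one in the direction of the flow $\hat{\mathbf u}$ wherever that flow is nonzero.

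Let $\mathbf d=\mathbf u^1-\hat{\mathbf u}$. Outside $\mathcal B$ we have $\mathbf d=-\hat{\mathbf u}$. Hence any dual path or cycle $P$ that follows the direction of $\mathbf d$ from $x$ to $x'$ satisfies

$$|P\setminus\mathcal B|-|P\cap\mathcal B|\le\mu_{x'}-\mu_x .\tag{8}$$

Moreover, $\mathbf D\mathbf d$ vanishes at bounded non-alarm faces, and $(\mathbf D\mathbf d)_x=\Lambda\tau\mu_x-r_x$ at alarms. It follows that

- a bounded source $x$ of $\mathbf d$ has $\mu_x\ge-2\ell\nu(x)/\Lambda$;
- a bounded sink $x'$ of $\mathbf d$ has $\mu_{x'}\le2\ell\nu(x')/\Lambda$.

**Step 4: Flow decomposition.** Decompose $\mathbf d$ into simple cycles and simple source-to-sink paths, all with positive weights and all following the direction of $\mathbf d$. By (8), each cycle has at least half of its lines in $\mathcal B$. The cycles therefore add up to a vector $\mathbf A\mathbf g$ of the required form.

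Let $\mathbf w^1$ be the sum of the paths. Then (6) holds with $\mathbf w=\mathbf w^0+\mathbf w^1$, and it remains to bound $\mathbf w^1$.

Cut at $o$ every path that passes through it, and merge identical pieces. Each resulting path $P$ has bounded interior faces. It starts at a source or at $o$, ends at a sink or at $o$, and has at least one bounded end. Let $p=|P|$, and let $\nu_P$ be the largest value of $\nu$ at its bounded ends. Step 3 gives

$$|P\setminus\mathcal B|-|P\cap\mathcal B|\le4\ell\nu_P/\Lambda .\tag{9}$$

The weight of $P$ is at most $\tau(\Lambda p+2\ell\nu_P)$. Indeed, if both ends are bounded, the weight is at most

$$\tfrac12\big((\mathbf D\mathbf d)_x-(\mathbf D\mathbf d)_{x'}\big)=\tfrac12\big(\Lambda\tau(\mu_x-\mu_{x'})-r_x+r_{x'}\big),$$

and $|\mu_x-\mu_{x'}|\le p$. If the ends are $x$ and $o$, the weight is at most $|(\mathbf D\mathbf d)_x|$, and $|\mu_x|\le p$. Consequently,

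$$|w_e^1|\le\tau\sum_{P\ni e}(\Lambda p+2\ell\nu_P)\,\mathbb 1\{P\text{ satisfies (9)}\}.$$

The sum runs over *all* simple directed dual paths through $e$ whose interior faces are bounded. It therefore depends only on $\mathcal B$.

**Step 5: Summation over paths.** There are at most $2p(\ell-1)^{p-1}$ such paths of length $p$. Fix one of them and distinguish two cases.

*Case $\nu_P>\ell p$.* By (7), this case contributes at most $C\varepsilon p\,2^{-\ell p}$ to the expectation of the summand.

*Case $\nu_P\le\ell p$.* Here (9) implies $|P\cap\mathcal B|\ge\alpha p$, where $\alpha=1/2-2\ell^2/\Lambda>0$. By (5), this has probability at most $C\varepsilon(2\beta^\alpha)^p$. Since $\ln(1/\beta)\le\ell$ and $\Lambda=250\ell^3$,

$$2(\ell-1)\beta^\alpha\le2\sqrt{0.24}\;\mathrm e^{0.008}<0.99 .$$

In this case the summand is at most $Cp$.

Using $(\ell-1)2^{-\ell}\le1/4$, the expectation of the whole sum is at most

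$$C\varepsilon\sum_{p\ge1}p^2\big(4^{-p}+0.99^p\big)\le C\varepsilon .$$

Together with the bound on $\mathbf w^0$, this proves the lemma. ∎

### E. Proof of Theorem 2

Let $\bar\eta=\tau/C_1$. Call a meter *noisy* if $|\eta_j|>\bar\eta$. Since $\varepsilon\le1/20$, this has probability at most

$$2\varepsilon^{2\Delta+1}\le(\varepsilon/15)^\Delta.$$

Let $\mathcal B$ be the set of lines that use a failed or a noisy meter.

To bound $\mathbb P(\mathcal S\subseteq\mathcal B)$, assign to each line of $\mathcal S$ one of its meters and one of the two causes. An assignment with $j$ distinct failed meters and $j'$ distinct noisy meters occurs with probability at most $\varepsilon^j(\varepsilon/15)^{\Delta j'}$. Each meter serves at most $\Delta$ lines, so these bounds sum to at most

$$(\bar\varepsilon+3\varepsilon/15)^{|\mathcal S|}\le(1.2\,\bar\varepsilon)^{|\mathcal S|}.$$

Let $\varepsilon_0$ be the value of $\varepsilon$ at which $\bar\varepsilon=1/(5(\ell-1)^2)$. For nonempty $\mathcal S$, each term above is a monomial in $\varepsilon$ of degree at least one. It is therefore at most $\varepsilon/\varepsilon_0$ times its value at $\varepsilon_0$. This gives $\mathbb P(\mathcal S\subseteq\mathcal B)\le(\varepsilon/\varepsilon_0)\beta^{|\mathcal S|}$, which is (5).

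Let $\mathcal E_{ab}$ be the event that some bond in $\mathfrak B_{ab}$ has at least half of its lines in $\mathcal B$. Then

$$\mathbb P(\mathcal E_{ab})\le\sum_{\mathcal C\in\mathfrak B_{ab}}2^{|\mathcal C|}(1.2\,\bar\varepsilon)^{\lceil|\mathcal C|/2\rceil}\le Z_{ab}(5\bar\varepsilon).$$

Let $\mathbf n$ equal $\boldsymbol\phi-\mathbf A\boldsymbol\theta$ outside $\mathcal B$ and zero on $\mathcal B$. By (2), $\|\mathbf n\|_\infty\le\tau$, so Lemma 3 applies. Outside $\mathcal E_{ab}$ we have $\mathbf f^\top\mathbf A\mathbf g=g_a-g_b=0$. Hence

$$\hat\theta_{ab}-\theta_{ab}=\mathbf f^\top\boldsymbol\zeta+\mathbf f^\top(\mathbf n-\boldsymbol\zeta)+\mathbf f^\top\mathbf w .$$

We bound the three terms in turn.

*First term.* The noises are independent and centered, and each enters at most $\Delta$ coordinates of $\boldsymbol\zeta$. Thus $\mathbb E(\mathbf f^\top\boldsymbol\zeta)^2\le C\sigma^2\|\mathbf f\|_2^2$.

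*Second term.* The function $\xi\mapsto\xi\,\mathrm e^{-\xi^2/\sigma^2}$ decreases for $\xi\ge\sigma$, and $\bar\eta\ge\sigma$. Therefore

$$\mathbb E\big[|\eta_j|;\,|\eta_j|>\bar\eta\big]\le2\bar\eta\,\mathrm e^{-\bar\eta^2/\sigma^2}\le2\varepsilon\bar\eta.$$

With (2), this yields

$$\mathbb E|n_e-\zeta_e|\le C\sigma^2+\mathbb E\big[|\zeta_e|;\,e\in\mathcal B\big]\le C(\sigma^2+\varepsilon\bar\eta)\le C\sigma(\sigma+\kappa).$$

*Third term.* Lemma 3 gives $\mathbb E|w_e|\le C\varepsilon\tau\le C\sigma\kappa$.

The total is at most $C\sigma\big(\|\mathbf f\|_2+(\kappa+\sigma)\|\mathbf f\|_1\big)=C\sigma\,\omega_{ab}(\kappa+\sigma)$. ∎

### F. Proof of Theorem 3

**Part (i).** The dual unit ball of a sum of two norms is the sum of their dual unit balls. Convex duality therefore gives a vector $\mathbf g$, normalized by $g_{\rm ref}=0$, such that

$$g_a-g_b=\omega_{ab}(\kappa),\qquad\mathbf A\mathbf g=\mathbf g'+\mathbf g'',\qquad\|\mathbf g'\|_2\le1,\qquad\|\mathbf g''\|_\infty\le\kappa .$$

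Compare two states with unit magnitudes and with angles $\mathbf 0$ and $h\mathbf g$, where $h=c_0\sigma$. Both satisfy Assumption 1 if $c_0\le\gamma/2$.

Let $\bar{\mathbf z}$ and $\bar{\mathbf z}+\mathbf m$ be their noiseless readings. The voltmeter entries of $\mathbf m$ vanish. Each power reading is a Lipschitz function of at most $\Delta$ line angles, and each line affects at most eight readings. Clipping the entries of $\mathbf m$ at $Ch\kappa$ thus gives

$$\mathbf m=\mathbf m'+\mathbf m'',\qquad\|\mathbf m'\|_2\le Ch,\qquad\|\mathbf m''\|_\infty\le Ch\kappa .$$

Put $\chi_j=m_j''/\varepsilon$. If $c_0$ is small, then $2\chi_j^2/\sigma^2\le\frac12\ln(1/\varepsilon)$. Let $G_j$ be Gaussian with mean zero and variance $\sigma^2/16$, and let $X_j$ be Bernoulli with mean $\varepsilon$, all independent. Consider two scenarios.

- *First state.* The noise is $G_j$, and a failed meter adds $\chi_j$ to its reading.
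- *Second state.* The noise is $G_j+\chi_j(X_j-\varepsilon)$, and failed meters report as if they were working.

Both noise laws are admissible. They are centered, and for the second one

$$\mathbb E\,\mathrm e^{\eta_j^2/\sigma^2}\le\mathbb E\,\mathrm e^{2G_j^2/\sigma^2}\;\mathbb E\,\mathrm e^{2\chi_j^2(X_j-\varepsilon)^2/\sigma^2}\le\sqrt{4/3}\,\big(\varepsilon^{-\varepsilon^2/2}+\sqrt\varepsilon\big)<2 .$$

The first is the case $\chi_j=0$.

In the first scenario the readings are distributed as $\bar z_j+G_j+\chi_jX_j$. In the second they have the same law shifted by $\mathbf m'$. By Pinsker's inequality for the Gaussian part, the total variation distance is at most $2\|\mathbf m'\|_2/\sigma$. This is at most $1/3$ if $c_0$ is small.

The two values of $\theta_{ab}$ differ by $h\,\omega_{ab}(\kappa)$. In one of the scenarios, the estimator therefore errs by at least half of this amount with probability at least $(1-1/3)/2=1/3$. ∎

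Part (ii) rests on the following lemma.

**Lemma 4.** *On any network, let the flow meters fail independently with probability $\varepsilon$, and fix any noise laws. Let $\mathcal C_1,\dots,\mathcal C_m\in\mathfrak B_{ab}$ be disjoint. For every estimator there are a state and bad values for which the error in $\theta_{ab}$ is at least $\gamma/2$ with probability at least*

$$\tfrac12\Big(1-\exp\Big(-\sum_i\varepsilon^{\lceil|\mathcal C_i|/2\rceil}\Big)\Big).$$

*Proof.* Let $S_i$ be the side of $\mathcal C_i$ that contains $a$. Take unit magnitudes and the angles $\gamma\sum_iY_i\mathbf 1_{S_i}$, shifted so that $\theta_{\rm ref}=0$, where the $Y_i$ are independent fair bits. The bonds are disjoint, so Assumption 1 holds and $Y_i$ affects only the readings on $\mathcal C_i$.

Split $\mathcal C_i$ into parts $\mathcal C_i'$ and $\mathcal C_i''$ of sizes $\lceil|\mathcal C_i|/2\rceil$ and $\lfloor|\mathcal C_i|/2\rfloor$. The adversary *attacks* bond $i$ in two situations.

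- If $Y_i=0$ and all meters of $\mathcal C_i'$ fail, they report what they would read if $Y_i=1$.
- If $Y_i=1$ and all meters of $\mathcal C_i''$ fail, then with probability $\varepsilon^{|\mathcal C_i'|-|\mathcal C_i''|}$ they report what they would read if $Y_i=0$.

All other failed meters report as if they were working.

For either value of $Y_i$, the attack has probability $\varepsilon^{\lceil|\mathcal C_i|/2\rceil}$ and produces the same readings. Attacks on different bonds are independent.

Suppose that some bond is attacked, and let $i$ be the first such bond. Given the set of attacks, the readings and all other bits, $Y_i$ is still fair. So $\theta_{ab}$ is equally likely to take two values that differ by $\gamma$. This proves the bound on average over the states, and hence for one of them. ∎

**Part (ii).** A bond is a simple dual cycle, which visits $o$ at most once. Trace it from a given line through bounded faces, and record the position of $o$ if it occurs. This shows that

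$$\#\{\text{bonds of size }p\text{ through a given line}\}\le(p+1)(\ell-1)^{p-1}\le(2\ell)^p .\tag{10}$$

Scan $\mathfrak B_{ab}$ in order of increasing size, keeping each bond that is disjoint from those already kept. Every bond in $\mathfrak B_{ab}$ then meets a kept bond $\mathcal C_i$ of no larger size. By (10), the bonds charged to $\mathcal C_i$ contribute to $Z_{ab}(\varepsilon/(64\ell^2))$ at most

$$\sum_{p\ge|\mathcal C_i|}p\,(2\ell)^p(8\ell)^{-p}\,\varepsilon^{\lceil p/2\rceil}\le\varepsilon^{\lceil|\mathcal C_i|/2\rceil}.$$

Hence $\sum_i\varepsilon^{\lceil|\mathcal C_i|/2\rceil}\ge Z_{ab}(\varepsilon/(64\ell^2))$, and Lemma 4 completes the proof. ∎
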